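# The Euclidean Dimension Needed to Encode a Hierarchy for Ward's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy can be stored as a set of Euclidean points and read back with an agglomerative clustering algorithm. This has been proposed as an alternative to hyperbolic embeddings, since the points need not preserve the tree metric. We determine the cost of such a representation when the reader is Ward's method. With $b\ge c_0\log n$ bits per coordinate, dimension $\Theta(1+(n/b)^{3/5})$ is necessary and sufficient to encode every binary tree with $n$ leaves. For an individual tree, the same formula holds up to logarithmic factors with the height in place of $n$. Along the way, we prove that Ward dendrograms in $\mathbb R^d$ have height $O(d^{5/3}\log^2 n)$ when the aspect ratio is polynomial. The previous bound was $d^{O(d)}\log^2 n$, and the exponent $5/3$ is optimal.

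## 1 Introduction

Tree metrics fit poorly in Euclidean space, which is the usual reason for representing hierarchies in hyperbolic space [5, 10, 11]. Zhao, Hao and Rashtchian [15] observed that this objection may be irrelevant for clustering. If a linkage algorithm will extract the hierarchy, then the embedding only has to make that algorithm choose the right merges. They chose Ward's method, and they illustrated the idea by planting a complete binary tree in logarithmically many coordinates.

Taxonomies and phylogenies are seldom complete binary trees. We therefore ask: *how many dimensions, at a given numerical precision, are needed for Ward's method to output an arbitrary prescribed tree?*

For single linkage the answer is one dimension and $O(\log n)$ bits. Put the leaves on a line in left-to-right order, and let the gap between two neighbors be the number of leaves under their least common ancestor. Ward's method behaves very differently. With $\Theta(\log n)$ bits per coordinate, the worst trees need $\Theta((n/\log n)^{3/5})$ dimensions. We determine the trade-off between dimension and precision up to constant factors, and we show that a tree is hard to encode essentially when it is tall.

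The exponent comes from a speed limit. While the merge cost doubles, a cluster in $\mathbb R^d$ can absorb only $O(d^{5/3})$ points one at a time. We prove this with an eigenvalue argument. We then attain the limit, for trees of every shape, with an explicit construction from lines, circles and conics over a finite field. The construction tolerates small perturbations, so it also plants any hierarchy in a Gaussian mixture.

### 1.1 Related Work

The closest result is due to Bateni et al. [3]. For polynomial aspect ratio, they bound the height of any $c$-approximate Ward dendrogram in $\mathbb R^d$ by $(cd)^{O(d)}\log^2 n$. Their argument also covers centroid linkage, for which they note that the bound is essentially best possible. We treat only exact Ward merges, and for these we replace $d^{O(d)}$ by the optimal $d^{5/3}$. Like them, we cut a run into phases according to merge cost. Recovery guarantees for Ward's method [7, 15] address a different question, since they start from points that are already separated.

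De Sa et al. [5] study dimension and precision for low-distortion hyperbolic embeddings, where long paths are also the obstacle. An isometric Euclidean embedding of an $n$-point ultrametric needs $n-1$ dimensions [8].

Our proofs draw on spherical codes. Balla [2] proved that $\mathbb R^d$ contains at most $(2+o(1))d$ unit vectors with pairwise inner products at most $o(d^{-2/3})$, and codes of Sidel'nikov [12] show that this exponent is sharp. Lemma 7 is a weighted, averaged relative of Balla's theorem. We prove it by the third-moment argument familiar from triangle-free pseudorandom graphs (see [1]). The vectors in Lemma 3 come from a Reed–Muller code by the standard simplex map. Their "circle" subfamily has parameters of the same order as the configurations in [4, 12]. Our application needs more than a good code: it needs a *sequence of exact simplices* whose correlation grows at most linearly with their distance in the sequence. The tree decompositions we use are standard [6, 13].

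## 2 Hierarchies and Their Encodings

**Hierarchies.** A hierarchy $T$ is a rooted tree with $n\ge2$ labeled leaves in which every internal node has two children. We identify a node with the set of leaves below it. The *height* is the largest number of internal nodes on a root-to-leaf path. The *caterpillar* is the tree of height $n-1$.

**Ward's Method.** We allow points to carry positive integer weights, equal to one unless stated otherwise. For a cluster $A$, let $|A|$ be its weight, $\mu(A)$ its weighted mean, and $\mathsf{SSE}(A)$ the weighted sum of squared distances to $\mu(A)$. Starting from singletons, Ward's method [14] repeatedly merges a pair of clusters with the least cost
$$W(A,B)=\mathsf{SSE}(A\cup B)-\mathsf{SSE}(A)-\mathsf{SSE}(B)=\frac{\|\mu(A)-\mu(B)\|^2}{1/|A|+1/|B|}.\tag{1}$$
A *run* is an execution with some choice of tie-breaking. The $\mathsf{SSE}$ of a cluster is the total cost of the merges that built it. Also $W(A,B)\ge\frac12\|\mu(A)-\mu(B)\|^2$. The Lance–Williams identity [9] states that
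$$W(A\cup B,C)=\frac{(|A|+|C|)W(A,C)+(|B|+|C|)W(B,C)-|C|\,W(A,B)}{|A|+|B|+|C|}.\tag{2}$$
It implies that the merge costs of a run never decrease. A run has *margin* $\gamma$ if, at each step, the chosen pair is cheaper than every other pair by at least $\gamma$.

**Encodings.** Distinct points $x_1,\dots,x_n$ *encode* $T$ if every run on them outputs $T$. Let $\dim_b(T)$ be the least $d$ such that points of $\{0,\dots,2^b-1\}^d$ encode $T$. The *aspect ratio* $\Phi$ of a point set is its largest pairwise distance divided by its smallest. All implicit constants are absolute.

## 3 Embedding with Tied Simplices

Given weights $w_1,\dots,w_r$ with sum $w$, a *tied simplex* is a family of vectors with
$$\langle y_i,y_j\rangle=\frac{\mathbf 1[i=j]}{w_i}-\frac1w .$$
Its weighted mean is zero and $\|y_i-y_j\|^2=1/w_i+1/w_j$ for $i\ne j$, so every pair has Ward cost one. Any orthonormal vectors $e_1,\dots,e_r$ give a tied simplex through
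$$y_i=\frac{e_i}{\sqrt{w_i}}-\bar e,\qquad \bar e=\sum_k\frac{\sqrt{w_k}}{w}\,e_k.\tag{3}$$
By (2), the tie survives every merge. A small perturbation can therefore select any tree on these $r$ points.

Tied simplices can be nested. Take a rooted tree of any arity with weighted leaves. Give each internal node $V$ a *time* $t_V>0$ and a tied simplex $(y_A)$ for the weights of its children. Put the root at the origin, and place each child $A$ of $V$ at
$$\mu(A)=\mu(V)+\sqrt{t_V}\,y_A.\tag{4}$$
Every node then lies at the weighted mean of its leaves.

### 3.1 Saving dimensions by sharing coordinates

Mutually orthogonal simplices would use $n-1$ dimensions. However, two simplices with different times can share coordinates if their inner products are small compared with the gap between the times. Only positive inner products matter, because negative ones push points apart. For an odd prime $p$, Lemma 3 supplies a sequence of simplices in $\mathbb R^{5p^3}$, with up to $p^3$ vertices each, for which consecutive times need differ only by a factor $1+O(p^{-2})$. The full construction is as follows.

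1. Cut $T$ into connected *stages* of at most $p^6$ merges, and cut each stage into *rounds* of fewer than $p^3$ merges.
2. Within a stage, place the inputs of round $s$ on a tied simplex with time $\exp(128s/p^2)$, sharing coordinates between rounds.
3. Append $p^3$ coordinates that break the ties in favor of $T$.
4. Replace each input of a stage by a shrunken encoding of the subtree below it, and round to a grid.

## 4 Theoretical Analysis

Our main theorem gives the worst-case trade-off between dimension and precision. The constructions are proved in Appendix A and the lower bounds in Appendix B. Below, $c_0$ is a sufficiently large absolute constant.

**Theorem 1.** *For all $n\ge2$ and $b\ge c_0\log n$,*
$$\max_{T\text{ with }n\text{ leaves}}\dim_b(T)=\Theta\big(1+(n/b)^{3/5}\big).$$
*The caterpillar attains this order.*

### 4.1 Intuition and Optimality

Suppose that a cluster absorbs many points at nearly the same cost. No two of those points could have merged more cheaply, so together they must be close to a tied simplex. In $\mathbb R^d$ this is impossible for much more than $d$ points, unless the costs vary by a relative amount of order $d^{-2/3}$. Doubling the cost thus leaves room for about $d\cdot d^{2/3}$ merges. The next theorem makes this precise.

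**Theorem 2.** *Take $n\ge 2$ distinct points in $\mathbb R^d$ with aspect ratio $\Phi$. Every run of Ward's method outputs a tree of height*
$$O\big(d^{5/3}\log n\,\log(n\Phi)\big).$$
*If some run outputs the caterpillar, then $n=O(d^{5/3}\log(n\Phi))$.*

Theorem 1 gives point sets with polynomial aspect ratio and height $\Omega(d^{5/3}\log n)$. So the exponent in Theorem 2 is optimal, and at most one factor of $\log n$ could be removed. Height is also the only obstruction to an encoding, up to logarithmic factors.

**Theorem 3.** *If $T$ has $n$ leaves and height $h$, and $b\ge c_0\log^2 n$, then*
$$\Omega\Big(\Big(\frac{h}{b\log n}\Big)^{3/5}\Big)\le\dim_b(T)\le O\Big(\Big(1+\frac{h\log n}{b}\Big)^{3/5}\log n\Big).$$

Finally, we return to planted Gaussian hierarchies, which [15] constructs for complete binary trees. Draw $m$ independent samples from each of $\mathcal N(\mu_1,I_d),\dots,\mathcal N(\mu_k,I_d)$. We say that Ward's method *recovers* a hierarchy $T$ on $k$ leaves if it first forms the $k$ components and then merges them according to $T$.

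**Corollary 1.** *For every $T$, $d$ and $m$, there are means of norm at most $\rho$, where*
$$\log\rho=O\big(k/d^{5/3}+\log(kmd)\big),$$
*for which Ward's method recovers $T$ with probability at least $1-1/(km)$. Conversely, if it recovers the caterpillar with probability at least $1/2$ from means of norm at most $\rho$, where $\rho\geq1$, then $\log(\rho kmd)=\Omega(k/d^{5/3})$.*

## 5 Conclusion

With Ward's method as the decoder and polylogarithmic precision, a hierarchy of height $h$ needs $h^{3/5}$ Euclidean dimensions, up to logarithmic factors. This supports the proposal of [15] for all shallow hierarchies. For deep ones, it gives a limit that applies to any embedding, however it is learned.

Our constructions have large constants and small margins, and we do not claim that training would find them. The correct logarithmic factors in Theorems 2 and 3 remain open. It would also be interesting to find the corresponding trade-offs for complete and average linkage.

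## A Proof of the Upper Bounds

A *piece* of a binary tree is a connected set of internal nodes, and its *top* is its highest node. Its *inputs* are the children of its nodes that lie outside it. A piece with $M$ nodes has $M+1$ inputs. When the internal nodes are partitioned into pieces, each input is either a leaf or the top of a *child piece*.

The first three lemmas provide the decomposition, a distance estimate, and the simplices.

**Lemma 1 (Cutting a tree).** *For any integer $m\ge1$, the $M$ internal nodes of a binary tree can be partitioned into at most $4M/m+1$ pieces, each with at most $m$ nodes and at most two child pieces.*

*Proof.* Work from the bottom up. Join each internal node to the pieces of its children that are still open. Close the resulting piece if it has at least $m/2$ nodes, has two child pieces, or contains the root. An open piece has at most $(m-1)/2$ nodes and at most one child piece. This gives both bounds on individual pieces.

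At most $2M/m$ pieces have $m/2$ or more nodes. If there is more than one piece, these include all childless pieces, and there are fewer pieces with two children than with none. Only the root piece remains to be counted. ∎

**Lemma 2 (Nested simplices).** *In construction (4), let $A,B$ be disjoint nodes whose parents have times $t,t'$. Suppose that times do not decrease from either parent up to the least common ancestor of $A$ and $B$. Then $\mu(A)-\mu(B)$ is a sum of one vector for each interior node of the path from $A$ to $B$, lying in the span of that node's simplex. The squared norms of these vectors sum to at least*
$$t/|A|+t'/|B|,$$
*with equality if all the interior nodes have the same time.*

*Proof.* Let $V$ be the least common ancestor, with children $A'\supseteq A$ and $B'\supseteq B$. It contributes $\sqrt{t_V}(y_{A'}-y_{B'})$, whose squared norm is $t_V(1/|A'|+1/|B'|)\ge t/|A'|+t'/|B'|$.

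Any other interior node $U$, with child $C$ on the path, contributes $\pm\sqrt{t_U}\,y_C$, whose squared norm is $t_U(1/|C|-1/|U|)$. By telescoping, these sum to at least $t(1/|A|-1/|A'|)$ on one side and $t'(1/|B|-1/|B'|)$ on the other. Each estimate is an equality when the times agree. ∎

**Lemma 3 (A sequence of simplices).** *Let $p$ be an odd prime and $\beta>0$. For each $s$ in a set of integers, fix a nonempty list of at most $p^3$ weights in $[\beta,2\beta)$. These lists have tied simplices in $\mathbb R^{5p^3}$ such that any vertices $y,y'$ of the simplices numbered $s\ne s'$ satisfy*
$$\langle y,y'\rangle\le\frac{16\,|s-s'|}{\beta p^2}.$$

*Proof.* By scaling, take $\beta=1$. Every vertex then has norm at most one, so we need only consider $0<|s-s'|<p^2$.

*Vectors from polynomials.* Fix a nonsquare $\nu\in\mathbb F_p$ and let $N(z)=z_1^2-\nu z_2^2$. This is the norm form of $\mathbb F_{p^2}$, so it takes each value at most $p+1$ times on $\mathbb F_p^2$. Consider the $p^5$ polynomials
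$$f(z)=f_0+f_1z_1+f_2z_2+f_3N(z)+f_4z_1z_2 .$$
Define $v_f\in\mathbb R^{\mathbb F_p^2\times\mathbb F_p}$ by $v_f(z,a)=\frac1p\big(\mathbf 1[f(z)=a]-\frac1p\big)$. Let
$$e_f=v_f\oplus p^{-1/2}u_{(f_1,f_2,f_3)}\in\mathbb R^{2p^3},$$
where the vectors $u$ form a standard basis indexed by $\mathbb F_p^3$. Writing $Z$ for the number of zeros in $\mathbb F_p^2$, we have
$$\langle e_f,e_g\rangle=\frac{Z(f-g)-p}{p^2}+\frac{\mathbf 1[(f_1,f_2,f_3)=(g_1,g_2,g_3)]}{p}.$$
There are three cases.

- If $(f_3,f_4)=(g_3,g_4)$, then $f-g$ is zero, a nonzero constant, or a nonconstant affine function. Accordingly $Z$ is $p^2$, $0$ or $p$, and $\langle e_f,e_g\rangle=\mathbf 1[f=g]$.
- If $f_4=g_4$ and $f_3\ne g_3$, completing the square gives $Z\le p+1$. Hence $\langle e_f,e_g\rangle\le1/p^2$.
- If $f_4\ne g_4$, then $f-g$ is a nonzero quadratic, so $Z\le2p$ by the Schwartz–Zippel bound. Hence $\langle e_f,e_g\rangle\le2/p$.

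Call $\{e_{g+a}:a\in\mathbb F_p\}$ a *bundle*. Since $\sum_aZ(f-g-a)=p^2$, the inner products of any $e_f$ with the members of a bundle have a nonnegative sum.

*Ordering the vectors.* Let $\mathcal E_s$ consist of the $p^3$ orthonormal vectors with $f_3\equiv s$ and $f_4\equiv\lfloor s/p\rfloor\pmod p$. Place it in one of two orthogonal copies of $\mathbb R^{2p^3}$, according to the parity of $\lfloor s/p\rfloor$.

We claim that all inner products between $\mathcal E_s$ and $\mathcal E_{s'}$ are at most $\theta=2|s-s'|/p^2$. If $\lfloor s/p\rfloor=\lfloor s'/p\rfloor$, the second case above applies. If the two floors differ by one, the families are orthogonal. Otherwise $|s-s'|>p$, so $\theta>2/p$, and the second or third case applies because $s\not\equiv s'\pmod{p^2}$.

Since bundle sums are nonnegative, the negative inner products of any $e'\in\mathcal E_{s'}$ with one bundle of $\mathcal E_s$ sum to at least $-p\theta$.

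*Centering.* Suppose list $s$ has $r\ge p$ weights. Order $\mathcal E_s$ bundle by bundle and apply (3) to its first $r$ vectors. These meet at most $2r/p$ bundles. The coefficients of $\bar e$ lie in $(0,\sqrt2/r]$ and sum to at most one. For $e'\in\mathcal E_{s'}$, it follows that
$$\langle e',\bar e\rangle\ge-\frac{\sqrt2}{r}\cdot\frac{2r}{p}\cdot p\theta\ge-3\theta .$$
For two such lists, expanding (3) gives $\langle y,y'\rangle\le\theta+3\theta+3\theta+\theta=16|s-s'|/p^2$.

For lists with $r<p$, split a further $\mathbb R^{p^3}$ into $p^2$ orthogonal blocks of dimension $p$, and apply (3) in block $s\bmod p^2$. The resulting simplex is orthogonal to every simplex $s'$ with $0<|s-s'|<p^2$. ∎

We can now encode one stage. A *weight class* is an interval $[2^j,2^{j+1})$ with $j$ an integer.

**Lemma 4 (Encoding a stage).** *Let $p$ be an odd prime and let $S$ be a binary tree with $1\le M\le p^6$ internal nodes. Suppose its leaves have positive integer weights that total at most $n$ and lie in $K$ weight classes. The leaves can be placed in $\mathbb R^{24Kp^3}$ so that Ward's method outputs $S$ with margin $1/(p^5n^2)$, and all merge costs lie in $[1,\exp(640M/p^5+16)]$.*

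*Proof.* Apply Lemma 1 with $m=p^3-1$. This gives rounds $I_1,\dots,I_L$, where $L\le5M/p^3+1$. Number them so that children precede parents, and set $t_s=\exp(128s/p^2)$.

*The tied configuration.* Form an auxiliary tree as follows. The top of $I_s$ has as children the tops of its child pieces, together with one new *group* node for each weight class that contains a leaf input of $I_s$. The children of a group are the leaf inputs in that class. The top of $I_s$ and its groups all have time $t_s$.

Put the simplex of each top in $K+2$ coordinates of its own. Reserve a copy of $\mathbb R^{5p^3}$ for each weight class, and take the simplices of that class's groups from Lemma 3, numbered by round. Formula (4) gives a configuration $X$ of dimension at most $L(K+2)+5Kp^3\le23Kp^3$. Write $W_X$ for its Ward costs.

Let $A,B$ be disjoint inputs of $I_s,I_{s'}$ respectively. We claim that
$$W_X(A,B)=t_s\quad\text{if }s=s',\qquad W_X(A,B)\ge t_s+\frac{2}{p^2n}\quad\text{if }s<s'.\tag{5}$$
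If $s=s'$, the vectors in Lemma 2 are orthogonal and all the times agree, which gives the equality.

If $s<s'$, then
$$t_{s'}-t_s=2\sqrt{t_st_{s'}}\,\sinh\frac{64(s'-s)}{p^2}\ge\frac{128(s'-s)}{p^2}\sqrt{t_st_{s'}} .$$
The vectors in Lemma 2 are again orthogonal, with one possible exception. When $A$ and $B$ are leaves in the same class $[\beta,2\beta)$, the vectors $\sqrt{t_s}\,y_A$ and $-\sqrt{t_{s'}}\,y_B$ share a space. Their cross term is
$$-2\sqrt{t_st_{s'}}\,\langle y_A,y_B\rangle\ge-\frac{t_{s'}-t_s}{4\beta}\ge-\frac{t_{s'}-t_s}{2|B|}.$$
In either case,
$$\|\mu(A)-\mu(B)\|^2\ge t_s\Big(\frac1{|A|}+\frac1{|B|}\Big)+\frac{t_{s'}-t_s}{2|B|}.$$
Dividing by $1/|A|+1/|B|\le2$ proves (5).

*Breaking ties.* Rank the nodes of each round $1,2,\dots$ so that children precede parents. Apply (4) to $S$ itself, giving a node of rank $j$ time $j$ and a two-point simplex on the $j$th coordinate axis. This defines a configuration $Y$ in $\mathbb R^{p^3}$. Our final configuration is $X\oplus\sqrt\eta\,Y$ with $\eta=1/(p^5n)$. Its costs are $W=W_X+\eta W_Y$.

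*The run.* We show by induction that the merges occur round by round, and by rank within a round. When round $s$ begins, every current cluster is an input of some round $s'\ge s$. Call the inputs of $I_s$, and the clusters formed from them in this round, *active*.

By (5) and $t_{s+1}-t_s\ge128/p^2$, pairs of active clusters have $W_X=t_s$, and all other pairs have $W_X\ge t_s+2/(p^2n)$. By (2), both statements persist when two active clusters merge.

Suppose that the node of rank $j$ is due next. Its children are current, and their cost is
$$t_s+\eta j\le t_s+\frac1{p^2n}.$$
This beats every pair with an inactive member by at least $1/(p^2n)$.

For any other active pair $A,B$, both parents have rank at least $j$, and one has rank at least $j+1$. The interior of the path from $A$ to $B$ lies in $I_s$, so its simplices in $Y$ use distinct axes. Lemma 2 gives
$$W_Y(A,B)\ge j+\frac{\min(|A|,|B|)}{|A|+|B|}\ge j+\frac1n .$$
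Thus the intended merge wins with margin $\eta/n$. All merge costs lie in $[1,t_L+1]$, which gives the stated range. ∎

To join stages, we track their tolerance to perturbation. For $0<\xi\le1$, call a configuration *$\xi$-robust for $T$* if

- it has mean zero and lies in the unit ball, and
- after each point is moved by at most $\xi$, every run outputs $T$ with all merge costs in $(0,1]$.

Positive costs force the moved points to be distinct. A single point at the origin is $1$-robust for a leaf.

**Lemma 5 (Joining stages).** *Let $T$ have at most $n$ leaves, and let $S$ be a piece containing its root. Let $T_1,\dots,T_r$ be the subtrees at the inputs of $S$, and put $n_S=\sum_i|T_i|-\max_i|T_i|$. Suppose that*

- *on some points $z_i\in\mathbb R^d$ with weights $|T_i|$, Ward's method outputs $S$ with margin $\gamma\in(0,1]$ and costs in $[1,\tau]$;*
- *each $T_i$ has a $\xi_i$-robust configuration in $\mathbb R^d$.*

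*Then $T$ has a $\xi$-robust configuration in $\mathbb R^d$ with*
$$\xi=\frac{\min\{\xi_1,\dots,\xi_r,\gamma/\sqrt n\}}{16\,n_S\tau}.$$

*Proof.* Center the $z_i$ and put $R=\sqrt{n_S\tau}$. Their total $\mathsf{SSE}$ is at most $(r-1)\tau\le R^2$. Hence $\|z_i\|\le R$, and any two disjoint sets of these points have cost at most $R^2$. The first merge costs at least one, so
$$\|z_i-z_j\|^2\ge1/|T_i|+1/|T_j|\ge1/n_S\ge1/R^2\qquad(i\ne j).$$

Scale the configuration of $T_i$ by $\lambda=1/(8R)$ and center it at $z_i$. Now move every point by at most $\varepsilon=\lambda\min\{\xi_1,\dots,\xi_r,\gamma/\sqrt n\}$. The points of $T_i$ stay within $2\lambda$ of $z_i$. A merge between different subtrees therefore costs at least $(8\lambda-4\lambda)^2/2=8\lambda^2$.

Until such a merge occurs, the merges inside $T_i$ form the beginning of a run on $T_i$ alone. So any unfinished subtree offers a merge of cost at most $\lambda^2$. All the $T_i$ are thus completed first, correctly and at positive costs.

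Their means are now within $\varepsilon$ of the $z_i$. By (1), each remaining value of $\sqrt W$ differs from its unperturbed value by at most $\varepsilon\sqrt n$. So each $W$ changes by at most $3R\varepsilon\sqrt n\le3\gamma/8$. The run therefore follows $S$, with costs in $(0,\tau+1]$.

Dividing the configuration by $2R$ puts it in the unit ball, makes all merge costs at most one, and gives tolerance $\varepsilon/(2R)=\xi$. ∎

**Lemma 6 (Robust encodings).** *Every hierarchy with $n$ leaves and height $h$ has a $\xi$-robust configuration*

*(a) in $\mathbb R^d$ with $\log(1/\xi)=O(\log n+n/d^{5/3})$, for every $d\ge1$;*

*(b) in dimension $O(p^3\log n)$ with $\log(1/\xi)=O(\log p+\log^2n+hp^{-5}\log n)$, for every odd prime $p$.*

*Proof.* Partition the internal nodes into stages of at most $p^6$ nodes, and apply Lemmas 4 and 5 from the bottom up. This gives
$$\log\frac1\xi=O\Big(\log(pn)+\max\sum_{j=1}^q\Big(1+\log n_{S_j}+\frac{M_j}{p^5}\Big)\Big).\tag{6}$$
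Here the maximum is over chains $S_1,\dots,S_q$ in which $S_1$ is the root stage and $S_{j+1}$ is a child piece of $S_j$, and $M_j$ is the size of $S_j$. We have $\sum_jM_j\le n$. Also $\sum_jn_{S_j}\le n$, because $n_{S_j}$ is at most the number of leaves below $S_j$ that are not below $S_{j+1}$.

(a) We may assume $d\le n$. First suppose $d\ge72\cdot3^3$. By Bertrand's postulate, there is an odd prime $p$ with $72p^3\le d$ and $p^3=\Omega(d)$. Obtain the stages from Lemma 1 with $m=p^6$. All but two inputs of any stage have weight one, so $K\le3$ and each stage fits in $\mathbb R^d$.

Moreover $q\le4n/p^6+1$. Using $\log x\le6\log p+x/p^6$, the sum in (6) is
$$O(q\log p+n/p^5)=O(\log p+n/p^5),$$
as required.

For smaller $d$, make every internal node its own stage. Place its two inputs on a line at cost one. Lemma 5, with $\gamma=\tau=1$, gives $\log(1/\xi)=O(\log n+\max\sum_j n_{S_j})=O(n)$.

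(b) Link every internal node to a child with the most leaves. This partitions the internal nodes into heavy paths. Cut each heavy path, starting from its top, into stages of $p^5$ nodes and possibly one shorter stage.

A root-to-leaf path meets at most $1+\log_2n$ heavy paths and enters each at its top. Hence $q\le h/p^5+1+\log_2n$. Each summand in (6) is $O(\log n)$, and $K\le1+\log_2n$. ∎

**Proof of the upper bounds in Theorems 1 and 3.** Round every coordinate of a $\xi$-robust configuration to a multiple of $\xi/\sqrt d$. After scaling and translating, we obtain an encoding with $\log_2(\sqrt d/\xi)+O(1)$ bits per coordinate.

Let $c$ be a large constant. For Theorem 1, use Lemma 6(a) with $d=\lceil(cn/b)^{3/5}\rceil$. For Theorem 3, use Lemma 6(b) with the least odd prime satisfying $p^5\ge ch\log n/b$. The numbers of bits are $O(\log n+b/c)$ and $O(\log^2n+b/c)$, respectively. Both are at most $b$ once $c$, and then $c_0$, are large enough. ∎

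**Proof of the first part of Corollary 1.** Take a $\xi$-robust configuration $x_1,\dots,x_k$ from Lemma 6(a). Its points are more than $2\xi$ apart, since otherwise two of them could be moved to coincide. Put $r=\sqrt d+2\sqrt{\log(km)}$ and $\mu_i=(2r\sqrt m/\xi)\,x_i$.

A standard Gaussian vector satisfies $\Pr(\|g\|>\sqrt d+u)\le e^{-u^2/2}$. So with probability at least $1-1/(km)$, all samples lie within $r$ of their means. On this event, rescale so that the samples lie within $\xi/(2\sqrt m)$ of the $x_i$.

Each component then has $\mathsf{SSE}$ at most $\xi^2/4$, while a merge across components costs at least $\xi^2/2$. Hence the components form first. They have equal weights and their means lie within $\xi$ of the $x_i$, so the remaining merges follow $T$. ∎

## B Optimality of the Theorems

A tied simplex on $R$ points with common cost $t$ has $\mathsf{SSE}=t(R-1)$. The next lemma shows that a definite excess appears when $R$ is much larger than the dimension. Put $D=d+2$ and $\alpha=D^{-2/3}/32$.

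**Lemma 7 (Excess over a simplex).** *Suppose that $R\ge1$ points in $\mathbb R^d$ have weights in one class and pairwise costs at least $t>0$. Then*
$$\mathsf{SSE}\ge t\,\big(R-1+2\alpha(R-6D)\big).$$

*Proof.* Assume $R\ge2$, and scale so that $t=1$. Let the points be $x_i$, with weights $w_i$ of sum $w$. Define a symmetric matrix by $E_{ii}=0$ and
$$E_{ij}=\frac{\sqrt{w_iw_j}}2\Big(\|x_i-x_j\|^2-\frac1{w_i}-\frac1{w_j}\Big)\ge0\qquad(i\ne j).$$
Let $a$ be its average off-diagonal entry. Since $\sqrt{w_iw_j}/w\ge1/(2R)$,
$$\mathsf{SSE}=\frac1w\sum_{i<j}w_iw_j\|x_i-x_j\|^2=R-1+\frac1w\sum_{i\ne j}\sqrt{w_iw_j}\,E_{ij}\ge(R-1)\Big(1+\frac a2\Big).$$
This settles the case $R<6D$. For $R\ge6D$, it suffices to prove $a\ge4\alpha$.

By averaging, some principal submatrix of order $6D$ has average off-diagonal entry at most $a$. At least half of its rows have sum at most $12Da$. Restrict to $3D$ of those indices and call the resulting matrix $F$. Its entries are nonnegative, so its largest eigenvalue satisfies $\lambda_1\le12Da$.

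Put $\pi_i=\|x_i\|^2-1/w_i$. For all $i,j$, including $i=j$,
$$(I-F)_{ij}=\sqrt{w_iw_j}\,\Big(\langle x_i,x_j\rangle-\frac{\pi_i+\pi_j}2\Big).$$
Thus $I-F$ has rank at most $D$, and it is positive semidefinite on the hyperplane orthogonal to $(\sqrt{w_i})_i$. It follows that at least $2D$ eigenvalues of $F$ equal one, and at most one exceeds one.

Since $\operatorname{tr}F=0$, the negative eigenvalues sum to at most $-2D$. There are at most $D$ of them, so by convexity their cubes sum to at most $-8D$. Nonnegativity of the entries now gives
$$0\le\operatorname{tr}F^3\le\lambda_1^3+3D-8D .$$
Hence $a\ge(5D)^{1/3}/(12D)\ge D^{-2/3}/8=4\alpha$. ∎

**Proof of Theorem 2.** Scale so that the smallest distance is one. All merge costs lie in $[1/2,\,n\Phi^2/4]$. This range is covered by $O(d^{2/3}\log(n\Phi))$ intervals of the form $[t,(1+\alpha)t]$.

Fix a root-to-leaf path and one such interval. Consider the merges on the path whose costs lie in the interval, and let $V$ be the cluster formed by the last of them. Just before the first of them, $V$ is a union of $R$ current clusters. There are at most $R-1$ merges under consideration.

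Replace these $R$ clusters by their means, with the corresponding weights. Their pairwise costs are at least $t$. Their $\mathsf{SSE}$ is the total cost of the $R-1$ merges that assemble them into $V$. Since costs never decrease, this total is at most $(1+\alpha)t(R-1)$.

Suppose their weights occupy $K$ classes. The $\mathsf{SSE}$ of a set is at least the sum of the $\mathsf{SSE}$ of its parts. Applying Lemma 7 to each class gives
$$(1+\alpha)(R-1)\ge R-K+2\alpha(R-6DK).$$
Therefore $R\le K/\alpha+12DK\le44DK$.

In general $K\le1+\log_2n$. A run that outputs the caterpillar has at most one non-singleton cluster at any time, so there $K\le2$. Summing over the intervals proves both statements. ∎

**Proof of the lower bounds in Theorems 1 and 3.** We may assume $d\le n$. Distinct points of $\{0,\dots,2^b-1\}^d$ have $\Phi\le2^b\sqrt d$, so $\log(n\Phi)=O(b)$. Theorem 2 gives $n=O(d^{5/3}b)$ for the caterpillar, and $h=O(d^{5/3}b\log n)$ for every tree. ∎

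**Proof of the second part of Corollary 1.** Consider the $k$ sample means. By Markov's inequality, they all lie within $\sqrt{6kd}$ of the true means, except with probability at most $1/6$.

The first coordinate of a difference of two sample means has density at most $\sqrt{m/(4\pi)}$. By a union bound, all pairs are at least $1/(2k^2\sqrt m)$ apart, except with probability at most $1/6$.

So with positive probability, both properties hold and the caterpillar is recovered. The components have equal weights, so a run on the $k$ sample means then outputs the caterpillar. Their aspect ratio is at most $4k^2\sqrt m\,(\rho+\sqrt{6kd})$, and Theorem 2 gives $k=O(d^{5/3}\log(\rho kmd))$. ∎
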